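# How Much a Shared Row Can Slow a Distributed Algorithm for Solving a Linear Algebraic Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the algorithm of Mou, Liu and Morse, $m$ agents solve $Ax=b$, each knowing some of the rows of $[A\;\,b]$. This paper asks whether telling the agents more rows can slow the algorithm, and by how much. The equation is assumed to have a unique solution in $\mathbb R^n$, and $m$ is held fixed. For a time-invariant strongly connected neighbor graph, the worst case slowdown is shown to be of exact order $n^{2\theta/\pi}$, where $\theta$ is the essential phase of the graph's Laplacian. Additional rows never worsen the asymptotic rate if and only if $\theta=0$, which is the case for undirected graphs. If the error need only be reduced by the factor $\mathrm e^{-d}$, the exact order is $\min\{n,d\}^{2\theta/\pi}$. For time-varying graphs which are jointly strongly connected over windows of fixed length, the asymptotic slowdown is at most exponential in $n$. For $m\ge4$ it can be exponential even when every graph is undirected and connected. Each of these growing slowdowns can be caused by one agent copying one row from a neighbor.

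**Index Terms:** Distributed Algorithms; Linear Equations; Redundancy; Numerical Range.

## I. Introduction

When a system of linear equations is spread over a network, the same equation often reaches more than one processor. Sensors overlap, data are replicated against failures, and a processor may learn a neighbor's equations on purpose. An agent which knows another correct equation has a smaller set in which to look for the solution, so one expects the network to find the solution sooner. The subject of this paper is the extent to which this expectation is wrong for the algorithm of Mou, Liu and Morse [1].

## II. The Problem

There are $m>1$ agents, and agent $i$ knows a real pair $(A_i,b_i)$. We call these pairs the *data*. Stacking them gives an equation $Ax=b$, which we assume throughout has a unique solution $x^*\in\mathbb R^n$. The neighbor graph $\mathbb N(t)$ has an arc from $j$ to $i$ when $j$ belongs to the set $\mathcal N_i(t)$ of agent $i$'s neighbors. Every agent is its own neighbor. Let $m_i(t)=|\mathcal N_i(t)|$, and let $P_i$ be the orthogonal projection on $\mathcal P_i=\ker A_i$. In the algorithm of [1], agent $i$ starts at any solution of $A_ix=b_i$ and iterates

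$$x_i(t+1)=x_i(t)-P_i\Big(x_i(t)-\frac1{m_i(t)}\sum_{j\in\mathcal N_i(t)}x_j(t)\Big),\qquad t\ge0. \tag{1}$$

Let $F(t)$ be the *flocking matrix*, whose entry $f_{ij}(t)$ is $1/m_i(t)$ for $j\in\mathcal N_i(t)$ and $0$ otherwise. The errors $e_i=x_i-x^*$ satisfy

$$e_i(t+1)=P_i\sum_j f_{ij}(t)e_j(t). \tag{2}$$

The state $e=(e_1,\dots,e_m)$ ranges over $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_m$. We ignore the trivial case $\mathcal P=0$. Put $\|e\|=\max_i|e_i|$, and let $\Phi(t)$ be the map $e(0)\mapsto e(t)$ on $\mathcal P$. Its induced norm is nonincreasing in $t$. We measure speed in two ways:

$$\gamma=1-\lambda,\quad\text{where }\lambda=\limsup_{t\to\infty}\|\Phi(t)\|^{1/t},\qquad\text{and}\qquad \tau_d=\min\{t:\|\Phi(t)\|\le \mathrm e^{-d}\}.$$

Here $d$ is a positive integer. We call $\gamma$ the *gap* and $\tau_d$ the *settling time*.

An *enrichment* of the data gives the agents any number of further linear equations satisfied by $x^*$. Hats mark quantities belonging to the enriched data, so $\hat{\mathcal P}_i\subset\mathcal P_i$. The simplest enrichment is a *copy*, in which one agent appends one row already held by an agent which is, at some time, its neighbor. The problem is to determine how large the *slowdowns* $\gamma/\hat\gamma$ and $\hat\tau_d/\tau_d$ can be when the graphs are left unchanged.

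For fixed $m$, the answer for $\gamma/\hat\gamma$ is as follows.

| Neighbor graphs | Worst case slowdown |
|---|---|
| fixed, connected, undirected | exactly $1$ |
| fixed, strongly connected, with angle $\theta$ | $\Theta(n^{2\theta/\pi})$ |
| time-varying, each connected and undirected, $m\ge4$ | $\mathrm e^{\Theta(n)}$ |

Redundancy has been studied before in connection with whether (1) converges. Redundant agents are defined in [1], and the connectivity needed for exponential convergence with redundant data is determined in [2]. Both papers bound $\lambda$ from above. So does [3], which treats the projected consensus algorithm of [4]. Upper bounds on $\lambda$ alone cannot compare two sets of data, since a comparison also requires a limit on how fast the algorithm can be. The influence of an undirected topology is examined in [5], and the influence of conditioning on a version with a central coordinator in [6].

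The closest work we know of is that of Cihan [7], who proposes, as a means of acceleration, that agents determine their neighbors' equations, and who illustrates the idea numerically. Harm caused by additional information is known in traffic equilibria [8], where the mechanism is strategic. We are not aware of earlier work showing that an additional equation can slow (1), or bounding the effect.

Several of our tools are borrowed. The angle $\theta$ is the essential phase of [9]. The Lyapunov function of §VI-D, and the lower bound on $\gamma$ it yields, follow [3]. Lemma 7 is a quantitative relative of classical results on sectorial operators [10], [11], and our proof of it uses the Crouzeix–Palencia theorem [12]. In the time-varying case, the upper bound adapts the spectral gap argument for inertial manifolds. The example adapts the alternating exchange of modes used in counterexamples to Floquet theory for parabolic equations. For both, see [13] and its references.

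## III. The Idea

Suppose that the kernels $\mathcal P_i$ are nearly parallel. The agents then come close to agreement quickly, after which their common error drifts slowly according to a differential equation $\dot u=-Tu$. On a fixed graph the numerical range of $T$ lies in a sector whose angle depends only on the graph. This turns out to be essentially the only restriction on $T$.

A copied row confines the drift to a hyperplane, and so replaces $T$ by its compression to that hyperplane. If $T$ is symmetric, compression cannot lower its smallest eigenvalue. Otherwise the numerical range of $T$ may come much closer to the origin than its spectrum does, and one compression can turn a point near the origin into an eigenvalue.

When the graph changes with time, so does $T$. Switching can then carry each error component through fast and slow modes in turn, and one extra row can cut the slowest mode out of this circulation.

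## IV. Organization

The main results are stated in §V. In §VI-A the upper bounds are deduced from two propositions which compare the algorithm's speed with the conditioning of the data. The examples are constructed in §VI-B for fixed graphs and in §VI-C for time-varying graphs. The two propositions are proved in §VI-D and §VI-E. In §VII we show that the original matrix $A$ may be square, if the added equation is not required to be a copy.

### A. Notation

A prime denotes transpose, a star on a complex vector or matrix denotes conjugate transpose, and $\mathbf 1$ is the vector of ones. We write $|\cdot|$ for the Euclidean norm and its induced norm, and $\operatorname{rad}$ for spectral radius. The *numerical range* $\mathcal W(L)$ of an operator $L$ on an inner product space is the set of values $\langle \xi,L\xi\rangle$ over complex unit vectors $\xi$. The sector $\Sigma_\theta$ consists of $0$ and all $z$ with $|\arg z|\le\theta$.

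A graph sequence has *window* $l$ if the composition of any $l$ consecutive graphs is strongly connected. The sequences which have a window are exactly the repeatedly jointly strongly connected sequences of [1]. The letters $c$ and $C$ denote positive constants, possibly different at each occurrence, which depend only on $m$ and $l$. For a fixed strongly connected graph, $l=1$.

## V. Worst Case Slowdown

Suppose first that the neighbor graph is fixed and strongly connected. Let $p$ be the positive probability vector with $p'F=p'$, and put

$$K=[k_{ij}]=\operatorname{diag}(p)(I-F).$$

The rows and columns of $K$ sum to zero, and

$$\operatorname{Re}z^*Kz=\tfrac12\sum_{i,j}p_if_{ij}|z_i-z_j|^2,\qquad z\in\mathbb C^m. \tag{3}$$

This is positive unless $z$ is a multiple of $\mathbf 1$. Define the graph's *angle* and *exponent* by

$$\theta=\max_{z\notin\mathbb C\mathbf 1}\arg z^*Kz\in[0,\pi/2),\qquad \alpha=\frac{2\theta}{\pi}.$$

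The maximum exists because $z$ may be restricted to the unit sphere of $\mathbf 1^\perp$. Since $K$ is real, $z^*Kz\in\Sigma_\theta$ for all $z$.

The angle is zero exactly when $K$ is symmetric. This holds for every undirected graph, because $p_i$ is then proportional to $m_i$. For the directed ring, $K$ is normal with eigenvalues proportional to $1-\mathrm e^{2\pi \mathrm ik/m}$, so $\theta=\pi/2-\pi/m$ and $\alpha=1-2/m$.

**Theorem 1.** *Suppose that the neighbor graph is fixed and strongly connected.*

1. *For all data and all enrichments, $\gamma/\hat\gamma\le Cn^\alpha$. If $\theta=0$, then $\gamma/\hat\gamma\le1$.*
2. *Suppose that $\theta>0$ and $n\ge6$. There are data and a copy for which $\gamma/\hat\gamma>(n/10)^\alpha$. There are also data and a copy for which $\gamma/\hat\gamma$ exceeds any prescribed number less than $1/(1-\sin\theta)$.*

Thus the gap is monotone in the agents' knowledge if and only if $\theta=0$. On a directed ring of three agents the worst case slowdown has order $n^{1/3}$. On a directed ring of $m\ge3$ agents, six unknowns already allow a slowdown greater than $2m^2/\pi^2$.

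The gap describes only the limit of high accuracy. The next theorem says how much of the effect is present at any given accuracy.

**Theorem 2.** *Suppose that the neighbor graph is fixed and strongly connected.*

1. *For all data, all enrichments and all $d$, we have $\hat\tau_d/\tau_d\le C\min\{n,d\}^\alpha$.*
2. *If $\theta>0$ and $\min\{n,d\}\ge10$, there are data and a copy for which*
$$\frac{\hat\tau_d}{\tau_d}\ge\frac1{16}\Big(\frac{\min\{n,d\}}{10}\Big)^\alpha.$$

Undirected communication ceases to protect the algorithm once the graph is allowed to change.

**Theorem 3.**

1. *Suppose that the neighbor graph sequence has window $l$. For all data and all enrichments, $\gamma/\hat\gamma\le C^n$.*
2. *Suppose that $m\ge4$ and $N=\lfloor n/(m+1)\rfloor\ge2$. There are a periodic sequence of connected undirected graphs, data, and a copy for which*
$$\frac{\gamma}{\hat\gamma}\ge\frac1{4N}\Big(1+\frac1{6m^2}\Big)^N.$$

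These results also show how well conditioning predicts the rate of convergence. Let $\sigma_1^2\le\dots\le\sigma_n^2$, with all $\sigma_k>0$, be the eigenvalues of

$$Q=\sum_i(I-P_i),$$

and put $\sigma=\sigma_1$. Note that $1\le\sigma_n^2\le m$. If each agent orthonormalizes its own rows, then $Q=A'A$, and $1/\sigma$ is within a factor $\sqrt m$ of the condition number of $A$.

**Corollary 1.** *On a fixed strongly connected graph, $c\sigma^2\le\gamma\le Cn^\alpha\sigma^2$, and the order $n^\alpha$ cannot be lowered for any such graph. On sequences with window $l$, we have $c\sigma^2\le\gamma\le C^n\sigma^2$, and for $m\ge4$ no subexponential factor can replace $C^n$.*

## VI. Analysis

### A. Conditioning Limits the Slowdown

The upper bounds rest on two propositions, proved in §VI-D and §VI-E.

**Proposition 1.** *If the neighbor graph sequence has window $l$, then $\tau_d\le Cd/\sigma^2$ and $c\sigma^2\le\gamma\le C^n\sigma^2$.*

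**Proposition 2.** *If the neighbor graph is fixed and strongly connected, then*

$$\gamma\le Cn^\alpha\sigma^2\qquad\text{and}\qquad\tau_d\ge\frac{c\,d}{\min\{n,d\}^\alpha\,\sigma^2}.$$

For a fixed graph, write $M=\Phi(1)$. Give $\mathcal P$ and its complexification the inner product $\langle e,\tilde e\rangle_p=\sum_ip_ie_i^*\tilde e_i$. Jensen's inequality and $p'F=p'$ show that $\|M\|_p\le1$. The operator $L=I-M$ satisfies

$$\langle e,L\tilde e\rangle_p=\sum_{i,j}k_{ij}e_i^*\tilde e_j. \tag{4}$$

**Proof of part 1 of Theorems 1, 2 and 3:** Since $\hat{\mathcal P}_i\subset\mathcal P_i$, we have $\hat Q\succeq Q$ and $\hat\sigma\ge\sigma$. Proposition 1 therefore gives $\hat\gamma\ge c\sigma^2$ and $\hat\tau_d\le Cd/\sigma^2$. Combining these with the upper bounds on $\gamma$ and the lower bound on $\tau_d$ in the two propositions gives the three estimates.

If the graph is fixed and $\theta=0$, then $M$ is self-adjoint by (4), so $\lambda=\|M\|_p$. Since $\hat P_iP_i=\hat P_i$, the operator $\hat M$ is the orthogonal compression of $M$ to $\hat{\mathcal P}$. Hence $\hat\lambda\le\|\hat M\|_p\le\lambda$. ∎

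### B. One Row Suffices on a Fixed Graph

All of our examples have the following form. Let $B_1,\dots,B_m$ be real matrices of a common size with $N$ columns, let $h>0$, and put

$$A_i=[\,-\sqrt h\,B_i\quad I\,],\qquad b_i=0. \tag{5}$$

The elements of $\mathcal P_i$ are the vectors $e_i=(u_i,\sqrt hB_iu_i)$, and we use $u_i\in\mathbb R^N$ as coordinates. The enrichment gives one agent $i_0$ the equation $[v'\;\,0]x=0$, where $v\ne0$. Let $J$ be the orthogonal projection of $\mathbb R^N$ on $v^\perp$.

This enrichment can be realized by a copy whenever $B_{i_0}-B_j$ is injective for some neighbor $j$ of $i_0$. Indeed, $v=(B_{i_0}-B_j)'a$ for some $a\ne0$, and then

$$a'A_j=a'A_{i_0}+\sqrt h\,[v'\;\,0].$$

So appending $a'A_j$ to $A_{i_0}$ has the same effect as appending $[v'\;\,0]$. We can make $a'A_j$ a row of agent $j$ by premultiplying $A_j$ by a nonsingular matrix, which does not change $P_j$.

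The number of unknowns can be increased at will by adding unknowns whose values every agent knows. This leaves (2) unchanged.

To a strongly connected graph and the matrices $B_i$ we associate the *drift matrix*

$$T=\sum_{i,j}k_{ij}B_i'B_j. \tag{6}$$

By (3), $T+T'$ is positive definite exactly when there is no $u\ne0$ for which all $B_iu$ coincide. This is also the condition for the data (5) to have a unique solution.

**Lemma 1.** *Let $M_h$ and $\hat M_h$ be the one-step maps of (2) on a strongly connected graph, in the coordinates $u_i$, before and after the enrichment. For each $s>0$, as $h\to0$,*

$$M_h^{\lfloor s/h\rfloor}\to\mathbf 1p'\otimes \mathrm e^{-sT},\qquad \hat M_h^{\lfloor s/h\rfloor}\to\mathbf 1p'\otimes \mathrm e^{-sJTJ}J.$$

*The second limit is taken on the subspace $v'u_{i_0}=0$.*

**Proof of Lemma 1:** We prove the second limit. The first follows by the same argument with $J=I$. Put $J_{i_0}=J$ and $J_i=I$ for $i\ne i_0$. The updated coordinate $u_i^+$ is the vector in the image of $J_i$ which solves the normal equations

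$$J_i(I+hB_i'B_i)u_i^+=J_i\sum_jf_{ij}(I+hB_i'B_j)u_j.$$

Hence $\hat M_h=R_0+hR_1+O(h^2)$, where

$$(R_0u)_i=J_i\sum_jf_{ij}u_j,\qquad (R_1u)_i=J_iB_i'\Big(\sum_jf_{ij}B_ju_j-B_i(R_0u)_i\Big).$$

On components orthogonal to $v$, the map $R_0$ acts as $F$. On components along $v$, it acts as $F$ with row and column $i_0$ deleted. That submatrix has spectral radius less than one because $F$ is irreducible. Thus $R_0^t\to E=\mathbf 1p'\otimes J$. For $\xi\in v^\perp$, (6) gives

$$ER_1(\mathbf 1\otimes\xi)=-\mathbf 1\otimes JT\xi. \tag{7}$$

Let $E_h$ be the spectral projection of $\hat M_h$ for its eigenvalues near $1$. The resolvent integral shows that $E_h=E+O(h)$, and that $\hat M_h^t(I-E_h)\to0$ geometrically in $t$, uniformly for small $h$. Since $E(R_0-I)=(R_0-I)E=0$,

$$E_h(R_0-I)E_h=(E_h-E)(R_0-I)(E_h-E)=O(h^2).$$

Therefore $(\hat M_h-I)E_h=E_h(\hat M_h-I)E_h=hER_1E+O(h^2)$. It follows that

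$$\hat M_h^{\lfloor s/h\rfloor}E_h=\big(I+hER_1E+O(h^2)\big)^{\lfloor s/h\rfloor}E_h\to \mathrm e^{sER_1E}E.$$

By (7), this is the stated limit. ∎

Each limit $\mathbf 1p'\otimes Y$ in Lemma 1 has spectral radius $\operatorname{rad}Y$, and its norm induced by $\max_i|u_i|$ is $|Y|$. Since $|e_i|=(1+O(h))|u_i|$, the corresponding norms of the transition maps of (2) also tend to $|Y|$.

**Lemma 2.** *Fix a strongly connected graph. Suppose that $T+T'$ is positive definite and that all eigenvalues of $T$ have real part at least $1$. Suppose that $\nu=u'Tu<1$ for a real unit vector $u$, and let $v=(T-\nu I)u$. Then $v\ne0$, $Ju=u$, $JTJu=\nu u$, and*

$$\liminf_{h\to0}\gamma/\hat\gamma\ge1/\nu.$$

**Proof of Lemma 2:** The vector $v$ is nonzero because $\nu$ is not an eigenvalue of $T$. Also $v'u=0$, so $Ju=u$ and $JTJu=J(\nu u+v)=\nu u$. By Lemma 1 and the continuity of the spectral radius, $\lambda^{\lfloor1/h\rfloor}$ has a limit in $(0,\mathrm e^{-1}]$, and $\hat\lambda^{\lfloor1/h\rfloor}$ has a limit which is at least $\mathrm e^{-\nu}$. Hence $\lim\gamma/h\ge1$ and $\limsup\hat\gamma/h\le\nu$. ∎

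The next lemma says that any matrix of the appropriate angle can serve as the drift matrix.

**Lemma 3.** *Fix a strongly connected graph with $\theta>0$. Let $T$ be a real $N\times N$ matrix with $T+T'$ positive definite and $\mathcal W(T)\subset\Sigma_\theta$. There are $2N\times N$ matrices $B_i$ satisfying (6), such that $B_{i_0}-B_j$ is injective for some agent $i_0$ and some neighbor $j$ of $i_0$.*

**Proof of Lemma 3:** Choose $z$ with $z^*Kz=\mathrm e^{\mathrm i\theta}$. The Hermitian matrix

$$X=\frac{T+T'}{4\cos\theta}-\mathrm i\,\frac{T-T'}{4\sin\theta}$$

is positive semidefinite, because

$$\xi^*X\xi=\frac{\operatorname{Re}\xi^*T\xi}{2\cos\theta}+\frac{\operatorname{Im}\xi^*T\xi}{2\sin\theta}\ge0.$$

Identify $\mathbb C^N$ with $\mathbb R^{2N}$, and define $B_iu=\sqrt2\,z_iX^{1/2}u$ for real $u$. With real parts taken entrywise, $B_i'B_j=2\operatorname{Re}(\bar z_iz_jX)$. The right side of (6) is therefore $2\operatorname{Re}(\mathrm e^{\mathrm i\theta}X)=T$.

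Since $z$ is not constant, some agent $i_0$ has a neighbor $j$ with $z_j\ne z_{i_0}$. Then $|(B_{i_0}-B_j)u|^2=|z_{i_0}-z_j|^2\,u'Tu/\cos\theta>0$ for $u\ne0$. ∎

To pass from spectral radii to norms we use an elementary estimate.

**Lemma 4.** *Let $X$ be an operator on an $N$-dimensional inner product space, with norm at most $1$ and $\operatorname{rad}X\le\mathrm e^{-4}$. For every integer $k\ge N$, the norm of $X^{2k}$ is less than $\mathrm e^{-k}$.*

**Proof of Lemma 4:** In a Schur basis, $X=D+U$, where $D$ is diagonal with $|D|\le\mathrm e^{-4}$ and $U$ is strictly triangular with $|U|\le2$. Expand $X^{2k}$ into $4^k$ words in $D$ and $U$. A word with $N$ or more factors $U$ vanishes, and any other word has norm at most $(2\mathrm e^{-4})^k$. The sum has norm at most $(8\mathrm e^{-4})^k<\mathrm e^{-k}$. ∎

**Proof of part 2 of Theorem 1:** Let $Z$ be the $N\times N$ matrix with ones just below the diagonal and zeros elsewhere. The data supplied by Lemma 3 have $3N$ unknowns.

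First take $N=2$ and $T=I-2(\sin\theta)Z$. Its numerical range is the disc with center $1$ and radius $\sin\theta$, which lies in $\Sigma_\theta\setminus\{0\}$. The vector $u=(1,1)/\sqrt2$ gives $\nu=1-\sin\theta$. Lemmas 2 and 3 yield the second assertion, and also the first when $n<10$.

Next let $N\ge3$ and take

$$T=(I-Z)^\alpha=\sum_{k=0}^{N-1}\binom\alpha k(-Z)^k. \tag{8}$$

This is a triangular Toeplitz matrix whose only eigenvalue is $1$. For $\xi\in\mathbb C^N$,

$$\xi^*T\xi=\frac1{2\pi}\int_0^{2\pi}(1-\mathrm e^{\mathrm i\phi})^\alpha\,\Big|\sum_k\xi_k\mathrm e^{\mathrm ik\phi}\Big|^2d\phi .$$

For $0<\phi<2\pi$, the first factor of the integrand lies in $\Sigma_\theta\setminus\{0\}$. So Lemma 3 applies. Let $u$ be the unit vector with $u_k$ proportional to $\sin\frac{k\pi}{N+1}$. Taking absolute values in the integral and using Jensen's inequality gives

$$\nu=u'Tu\le\big(u'(2I-Z-Z')u\big)^{\alpha/2}=\Big(2\sin\frac{\pi}{2(N+1)}\Big)^\alpha\le\Big(\frac\pi{N+1}\Big)^\alpha<1. \tag{9}$$

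For $n\ge10$, choose $N=\lfloor n/3\rfloor$. Then $1/\nu>(n/10)^\alpha$, and Lemma 2 gives the first assertion for all small $h$. ∎

**Proof of part 2 of Theorem 2:** Use (8) with $N=\lfloor\min\{n,d\}/3\rfloor$, and choose $u$ and $v$ as before. Since $T+T'$ is positive definite, $|\mathrm e^{-4T}|\le1$. Lemma 4 gives $|\mathrm e^{-8dT}|<\mathrm e^{-d}$, so Lemma 1 gives $\tau_d\le8d/h$ for small $h$.

For $s=d/(2\nu)$ we have $|\mathrm e^{-sJTJ}J|\ge\mathrm e^{-d/2}$, so $\hat\tau_d>d/(2\nu h)$ for small $h$. Hence $\hat\tau_d/\tau_d\ge1/(16\nu)$, and (9) completes the proof. ∎

### C. One Row Suffices on Time-Varying Undirected Graphs

Let $m\ge4$. Number the six edges joining the first four agents by $g=1,\dots,6$. Let $\mathbb G_g$ be the complete undirected graph with edge $g$ removed. For this graph $p_i=m_i/(m^2-2)$, so the drift matrix is

$$T_g=\frac1{m^2-2}\sum_{\{i,j\}\ne g}(B_i-B_j)'(B_i-B_j), \tag{10}$$

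where the sum is over unordered pairs. Within limits, these six matrices can be prescribed independently. Put $\eta=1/(3m^2)$.

**Lemma 5.** *Let $D$ be a positive diagonal $N\times N$ matrix, and let $Y_1,\dots,Y_6$ be symmetric with $|Y_g|\le\eta$. There are $mN\times N$ matrices $B_i$ such that $T_g=D(I+Y_g)D$ for every $g$, and $B_i-B_j$ is injective for all $i\ne j$.*

**Proof of Lemma 5:** Put $a=\binom m2-1$ and $W_g=a\big(\frac15\sum_{f=1}^6Y_f-Y_g\big)$. Then

$$\sum_{f\ne g}W_f=aY_g,\qquad |W_g|\le\tfrac95a\eta<\tfrac13.$$

Write $W_{ij}=W_{ji}=W_g$ if $\{i,j\}$ is edge $g$, and $W_{ij}=0$ for the other pairs. Consider the symmetric block matrix with diagonal blocks $I$ and off-diagonal blocks $-W_{ij}$. Each block row has at most three nonzero off-diagonal blocks, so this matrix is positive definite. It therefore equals $[U_i'U_j]$ for some $mN\times N$ matrices $U_i$. Set $B_i=\sqrt{(m^2-2)/(2a)}\,U_iD$. Then

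$$(B_i-B_j)'(B_i-B_j)=\frac{m^2-2}{a}\,D(I+W_{ij})D.$$

This is positive definite, and substitution in (10) gives the required $T_g$. ∎

**Proof of part 2 of Theorem 3:** A product of positive definite matrices can exchange two coordinate axes; see [14] for the general theory. We use

$$X_1=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\quad X_2=\begin{bmatrix}13&8\\8&5\end{bmatrix},\quad X_3=\begin{bmatrix}11&-18\\-18&30\end{bmatrix},\qquad X_3X_2X_1=\begin{bmatrix}0&-1\\6&0\end{bmatrix}.$$

The eigenvalues of $X_1,X_2,X_3$ lie in $(\mathrm e^{-4},\mathrm e^4)$. Put $X_{g+3}=X_g$ for $g=1,2,3$, and let

$$r=1+\eta/2,\qquad\omega=\eta/8,\qquad D^2=\operatorname{diag}(r,r^2,\dots,r^N).$$

For $g=1,2,3$, pair the indices as $(1,2),(3,4),\dots$. For $g=4,5,6$, pair them as $(2,3),(4,5),\dots$. Let $T_g$ be block diagonal, with block $r^{k+1}I-\omega\ln X_g$ on each pair $(k,k+1)$, and entry $r^k$ at each unpaired index $k$. Then

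$$|D^{-1}T_gD^{-1}-I|\le(r-1)+4\omega=\eta.$$

By Lemma 5, these are the drift matrices of data (5) with $(m+1)N$ unknowns.

Let the neighbor graph cycle through $\mathbb G_1,\dots,\mathbb G_6$, spending $\lfloor1/(\omega h)\rfloor$ steps on each. By Lemma 1, the spectral radius of the transition map over one period tends to that of

$$\Psi=\mathrm e^{-T_6/\omega}\cdots\mathrm e^{-T_1/\omega}.$$

On each of its pairs, $\mathrm e^{-T_g/\omega}$ is a positive multiple of $X_g$. So the first three stages exchange the axes in the pairs $(1,2),(3,4),\dots$, and the last three exchange those in $(2,3),(4,5),\dots$. Thus $\Psi$ permutes the $N$ axes in a single cycle, which ascends through the odd indices and descends through the even ones.

Consequently $\Psi^N$ is a multiple of the identity. Since $T_g\succeq D^2/2$,

$$\operatorname{rad}\Psi=|\det\Psi|^{1/N}=\exp\Big(-\frac1{\omega N}\sum_g\operatorname{trace}T_g\Big)\le\exp\Big(-\frac{3r^N}{\omega N}\Big).$$

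The period is asymptotic to $6/(\omega h)$, so $\lim_{h\to0}\gamma/h\ge r^N/(2N)$.

Now let $v$ be the second unit vector, and let agent 1 copy the corresponding row from agent 2. The first unit vector is then an eigenvector of every $JT_gJ$, with eigenvalue at most $(1+\eta)r<2$. Lemma 1 gives $\limsup_{h\to0}\hat\gamma/h<2$. Hence $\gamma/\hat\gamma\ge r^N/(4N)$ for small $h$. ∎

**Proof of Corollary 1:** The inequalities are contained in Propositions 1 and 2. For any enrichment, $\gamma/\sigma^2\ge\gamma/\hat\sigma^2\ge c\gamma/\hat\gamma$. Sharpness therefore follows from part 2 of Theorems 1 and 3. When $\theta=0$, it follows from the bound $\gamma\ge c\sigma^2$. ∎

### D. Justification for Proposition 1

Put $q=(m-1)l$. The composition of $m-1$ strongly connected graphs with self-arcs is complete, because each graph enlarges any nonempty proper set of reached vertices. So every entry of a product of $q$ consecutive flocking matrices is at least $m^{-q}$.

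By compactness and a diagonal argument, there are probability vectors $p(t)$ with $p(t)'=p(t+1)'F(t)$ for all $t\ge0$. Their entries are at least $m^{-q}$. Define

$$V(t)=\sum_ip_i(t)|e_i(t)|^2,\qquad\bar e(t)=\sum_ip_i(t)e_i(t),\qquad w_i(t)=\sum_jf_{ij}(t)e_j(t).$$

Since $e_i(t+1)=P_iw_i(t)$, we have $w_i(t)'e_i(t+1)=|e_i(t+1)|^2$. Expanding squares gives

$$V(t)-V(t+1)=\sum_{i,j}p_i(t+1)f_{ij}(t)\,|e_j(t)-e_i(t+1)|^2. \tag{11}$$

Put $\Delta(t)=V(t)-V(t+q)$, $\kappa=2qm^{q+2}$ and $\sigma_0=0$.

**Lemma 6.** *Let $0\le k<n$. Let $\Pi$ be the orthogonal projection on the span of the first $k$ vectors of an ordered orthonormal eigenbasis of $Q$, and let $y=\Pi\bar e$. Then*

$$0\le\sigma_{k+1}^2\big(V(t)-|y(t)|^2\big)\le\kappa\Delta(t), \tag{12}$$

$$|y(t+q)-y(t)|^2\le q\sigma_k^2\Delta(t). \tag{13}$$

**Proof of Lemma 6:** For any $i$ and $j$ there is a route from $j$ to $i$ which uses one arc from each of $\mathbb N(t),\dots,\mathbb N(t+q-1)$ in turn. Each arc has weight at least $m^{-q-1}$ in (11). The triangle and Cauchy–Schwarz inequalities give

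$$|e_j(t)-e_i(t+q)|^2\le\delta,\qquad\text{where }\delta=qm^{q+1}\Delta(t).$$

By convexity, $\bar e(t)$ is within $\sqrt\delta$ of $e_i(t+q)\in\mathcal P_i$ for every $i$. Hence

$$\sigma_{k+1}^2\big(|\bar e(t)|^2-|y(t)|^2\big)\le\bar e(t)'Q\bar e(t)\le m\delta.$$

The mean minimizes the mean square deviation, so

$$0\le V(t)-|\bar e(t)|^2\le\sum_jp_j(t)|e_j(t)-e_1(t+q)|^2\le\delta.$$

Together with $\sigma_{k+1}^2\le m$, these inequalities give (12).

Next, $\bar e(t)-\bar e(t+1)=\sum_ip_i(t+1)\big(w_i(t)-e_i(t+1)\big)$, and the $i$th term lies in $\mathcal P_i^\perp$. Moreover $|\Pi(I-P_i)|^2\le|\Pi Q\Pi|=\sigma_k^2$. So (11) and Jensen's inequality give

$$|y(t+1)-y(t)|^2\le\sigma_k^2\big(V(t)-V(t+1)\big).$$

Adding $q$ increments and using the Cauchy–Schwarz inequality gives (13). ∎

**Proof of Proposition 1:** With $k=0$, (12) says that $V(t+q)\le(1-\sigma^2/\kappa)V(t)$. Since $m^{-q}\|e\|^2\le V\le\|e\|^2$,

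$$\|\Phi(jq)\|^2\le m^q(1-\sigma^2/\kappa)^j,\qquad j\ge0.$$

This gives $\gamma\ge\sigma^2/(2q\kappa)$. Since $\sigma^2\le m$, it also gives $\tau_d\le Cd/\sigma^2$.

For the upper bound on $\gamma$, put $\beta=16q\kappa$. Let $k$ be the least index in $\{1,\dots,n-1\}$ with $\sigma_{k+1}^2>\beta\sigma_k^2$, and let $k=n$ if there is none. Then

$$\epsilon:=8q\sigma_k^2\le8q\beta^{n-1}\sigma^2\le\beta^n\sigma^2,$$

so it is enough to prove that $\gamma\le\epsilon$. We may assume that $\epsilon<1$. Then $k<n$, because $\sigma_n\ge1$.

Consider the indefinite form $\Gamma=2|y|^2-V$. Using (13) and then (12), with all terms on the right evaluated at time $t$,

$$\Gamma(t+q)-\Gamma(t)\ge\Delta-4\sigma_k|y|\sqrt{q\Delta}\ge\tfrac12\Delta-\epsilon|y|^2\ge\epsilon\big(V-2|y|^2\big)=-\epsilon\Gamma(t).$$

Start from $e_i(0)=P_ix$, where $x$ is the first vector of the eigenbasis. Then $V(0)\le1$ and $|y(0)|\ge x'\bar e(0)\ge1-\sigma^2>7/8$, so $\Gamma(0)>0$. Since $|y|^2\le V$,

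$$\|e(jq)\|^2\ge V(jq)\ge\Gamma(jq)\ge(1-\epsilon)^j\,\Gamma(0).$$

Hence $\lambda\ge\lambda^{2q}\ge1-\epsilon$. ∎

### E. Justification for Proposition 2

We use the following theorem of Crouzeix and Palencia [12]. If $L$ is a square complex matrix and $f$ is holomorphic in a neighborhood of $\mathcal W(L)$, then

$$|f(L)|\le(1+\sqrt2)\max_{z\in\mathcal W(L)}|f(z)|. \tag{14}$$

**Lemma 7.** *Let $0\le\theta<\pi/2$ and $\alpha=2\theta/\pi$. Suppose that $\mathcal W(L)\subset\Sigma_\theta$, and that the Hermitian part $H$ of $L$ has smallest eigenvalue $\mu>0$. If $s,d>0$ and $|\mathrm e^{-sL}|\le\mathrm e^{-d-2}$, then*

$$\mu s\ge\tfrac1{10}(\cos\theta)^3\,d^{1-\alpha}.$$

**Proof of Lemma 7:** If $\theta=0$, then $L=H$ and $\mu s\ge d+2$. Suppose that $\theta>0$. Put $\varrho=d\cos\theta/s$ and, using principal branches, define

$$w=(z/\varrho)^{1/\alpha},\qquad\chi=(1+w)^\alpha-1,\qquad\psi(z)=\mathrm e^{-d\chi}.$$

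On $\mathcal W(L)$ we have $\operatorname{Re}z>0$ and $\operatorname{Re}w\ge0$, so $\psi$ is holomorphic near $\mathcal W(L)$. Three estimates hold on this set.

- First, $|\chi|\le|w|$, because the derivative of $(1+w)^\alpha$ has modulus at most one in the right half-plane.
- Second, $\operatorname{Re}\chi\ge0$. Indeed, the concavity of $\ln\cos$ gives $\operatorname{Re}\zeta^\alpha\ge(\operatorname{Re}\zeta)^\alpha$ when $\operatorname{Re}\zeta>0$, and we take $\zeta=1+w$.
- Third, $1+\operatorname{Re}\chi\ge|w|^\alpha\cos\theta=s|z|/d$, because $|1+w|\ge|w|$ and $(1+w)^\alpha\in\Sigma_\theta$.

The third estimate gives $|\psi(z)\mathrm e^{sz}|\le\mathrm e^d$. By (14),

$$|\psi(L)|\le(1+\sqrt2)\,\mathrm e^d\,|\mathrm e^{-sL}|<\tfrac12.$$

The first two estimates give $|1-\psi(z)|\le\min\{2,d|w|\}\le2d^\alpha|z|/\varrho$. By (14) again, $|L^{-1}(I-\psi(L))|\le5d^\alpha/\varrho$. Therefore

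$$|L^{-1}|\le\frac{10d^\alpha}{\varrho}=\frac{10s}{d^{1-\alpha}\cos\theta}.$$

Finally, write $L=H^{1/2}(I+\mathrm iS)H^{1/2}$, where $S$ is Hermitian and $|S|\le\tan\theta$. The Hermitian part of $L^{-1}$ is

$$H^{-1/2}(I+S^2)^{-1}H^{-1/2}\succeq(\cos\theta)^2H^{-1}.$$

So $|L^{-1}|\ge(\cos\theta)^2/\mu$, and the lemma follows. ∎

**Proof of Proposition 2:** Let $M$ and $L=I-M$ be as in §VI-A, with the inner product $\langle\cdot,\cdot\rangle_p$. There are finitely many graphs on $m$ vertices, so $\cos\theta\ge c$. For the same reason there is a positive integer $k_0$, depending only on $m$, such that the operator norms $\|\cdot\|$ and $\|\cdot\|_p$ differ by at most the factor $\mathrm e^{k_0}$.

By (3), (4) and the uniqueness of $x^*$, we have $\mathcal W(L)\subset\Sigma_\theta$, and the number $\mu$ of Lemma 7 is positive. We claim that

$$\mu\le4\sigma^2. \tag{15}$$

Since $\mu\le2$, we may assume that $\sigma^2\le1/2$. Let $x$ be a unit vector with $x'Qx=\sigma^2$, and let $e_i=P_ix$. Then $|e_i-e_j|^2\le2\sigma^2$, so $\operatorname{Re}\langle e,Le\rangle_p\le\sigma^2$. Also $\|e\|_p^2\ge1-\sigma^2\ge1/2$. This proves (15).

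The trace of $M$ is $\sum_if_{ii}\dim\mathcal P_i\ge\frac1m\dim\mathcal P$, so $\lambda\ge1/m$. Since $\|M^t\|\ge\lambda^t$,

$$d\le\tau_d\ln(1/\lambda)\le\tau_d\,\gamma/\lambda\le m\gamma\tau_d. \tag{16}$$

Now put $t=(k_0+4)\tau_d$ and $s=2(t+d+3)$. Then $\|M^t\|_p\le\mathrm e^{-d-3}$, and (16) shows that $s\le C\tau_d$. Consider the series

$$\mathrm e^{-sL}=\mathrm e^{-s}\sum_{j\ge0}\frac{s^j}{j!}M^j.$$

Since $\|M\|_p\le1$, the terms with $j\ge t$ have total norm at most $\mathrm e^{-d-3}$. The other terms have total norm at most

$$\mathrm e^{-s}\sum_{j\ge0}\frac{s^j\mathrm e^{t-j}}{j!}\le\mathrm e^{t-s/2}=\mathrm e^{-d-3}.$$

Thus $\|\mathrm e^{-sL}\|_p\le\mathrm e^{-d-2}$. Lemma 7 and (15) give

$$\tau_d\ge c\,d^{1-\alpha}/\sigma^2\qquad\text{for every }d. \tag{17}$$

Next apply Lemma 4 to $X=M^{\lceil4/\gamma\rceil}$ with $k=mn+k_0$. It gives $\|X^{2k}\|\le\mathrm e^{-n}$, so

$$\tau_n\le2k\lceil4/\gamma\rceil\le Cn/\gamma.$$

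Comparison with (17) for $d=n$ yields $\gamma\le Cn^\alpha\sigma^2$. By (16), this implies $\tau_d\ge cd/(n^\alpha\sigma^2)$. Together with (17), this is the asserted bound on $\tau_d$. ∎

## VII. Square Equations

The examples above are overdetermined before the row is copied. The same order of slowdown can be caused by the very first redundant equation.

**Theorem 4.** *Suppose that the neighbor graph is fixed and strongly connected, with $\theta>0$. Let $n=2mN$ with $N\ge3$. There are data with $A$ square and nonsingular, and an enrichment giving one agent one equation, for which $\gamma/\hat\gamma>(N/\pi)^\alpha$.*

**Proof of Theorem 4:** Take $T$, $u$ and $\nu$ from (8) and (9). Stack the matrices $B_i$ of Lemma 3 into a $2mN\times N$ matrix $B$. With $\mathcal K=K\otimes I_{2N}$, we have $T=B'\mathcal KB$. Since $T$ is nonsingular, $\ker B'\mathcal K$ is complementary to the image of $B$. This kernel contains $\mathcal Z=\mathbf 1\otimes\mathbb R^{2N}$.

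Let the columns of $G$ be a basis for a complement of $\mathcal Z$ in $\ker B'\mathcal K$. Use the block rows of $[B\;\,G]$ in place of the $B_i$ in (5). The matrix $[B\;\,G]$ has $2(m-1)N$ independent columns, and its image meets $\mathcal Z$ only in $0$. So $A$ is $n\times n$ and nonsingular. The new drift matrix is

$$\begin{bmatrix}T&0\\G'\mathcal KB&G'\mathcal KG\end{bmatrix}.$$

By (3), the eigenvalues of $G'\mathcal KG$ have positive real parts. After $G$ is scaled up, these real parts are at least $1$. Lemma 2 now applies with the unit vector $(u,0)$, and (9) gives the result. ∎

## VIII. Concluding Remarks

For a fixed number of agents, we have determined the order of the largest slowdown which additional correct equations can cause in the algorithm of [1]. On a fixed strongly connected graph it is a power of the number of unknowns, with exponent set by the graph's angle. On time-varying graphs with a fixed window and at least four agents it is exponential. In both cases the original data converge much faster than their conditioning suggests, and one more row removes that advantage.

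The examples are deliberately constructed and ill-conditioned, and we make no claim about typical data. The best dependence of the constants on $m$ remains open. For time-varying graphs, so do the base of the exponential, the case $m=3$, and the exact counterpart of Theorem 2.

## References

[1] S. Mou, J. Liu, and A. S. Morse. A distributed algorithm for solving a linear algebraic equation. *IEEE Transactions on Automatic Control*, 60(11), 2015. arXiv:1503.00808.

[2] J. Liu, A. S. Morse, A. Nedić, and T. Başar. Exponential convergence of a distributed algorithm for solving linear algebraic equations. *Automatica*, 83, 2017. arXiv:1701.00554.

[3] A. Nedić and J. Liu. On convergence rate of weighted-averaging dynamics for consensus problems. *IEEE Transactions on Automatic Control*, 62(2), 2017.

[4] A. Nedić, A. Ozdaglar, and P. A. Parrilo. Constrained consensus and optimization in multi-agent networks. *IEEE Transactions on Automatic Control*, 55(4), 2010.

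[5] H.-T. Cao, T. E. Gibson, S. Mou, and Y.-Y. Liu. Impacts of network topology on the performance of a distributed algorithm solving linear equations. arXiv:1603.04154, 2016.

[6] N. Azizan-Ruhi, F. Lahouti, S. Avestimehr, and B. Hassibi. Distributed solution of large-scale linear systems via accelerated projection-based consensus. *IEEE Transactions on Signal Processing*, 67(14), 2019.

[7] O. Cihan. Rapid solution of linear equations with distributed algorithms over networks. *IFAC-PapersOnLine*, 52(25):467–471, 2019.

[8] D. Acemoglu, A. Makhdoumi, A. Malekian, and A. Ozdaglar. Informational Braess' paradox: The effect of information on traffic congestion. *Operations Research*, 66(4), 2018.

[9] L. Qiu, D. Wang, X. Mao, and W. Chen. On the phases of a semi-sectorial matrix. arXiv:2205.07607, 2022.

[10] S. G. Krein and O. I. Prozorovskaya. Analytic semigroups and incorrect problems for evolutionary equations. *Soviet Mathematics Doklady*, 1, 1960.

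[11] I. C. Gohberg and M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators*. American Mathematical Society, 1969.

[12] M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM Journal on Matrix Analysis and Applications*, 38(2):649–655, 2017.

[13] A. Eden, V. Kalantarov, and S. Zelik. Counterexamples to the regularity of Mañé projections and global attractors. arXiv:1108.0217, 2011.

[14] C. S. Ballantine. Products of positive definite matrices. II. *Pacific Journal of Mathematics*, 24, 1968.
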